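# Double Pessimism is Provably Hard to Compute: A Computational–Statistical Gap and a Sharp Radius Threshold for Robust Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Blanchet, Lu, Zhong and Zhang (2023) proved that distributionally robust offline reinforcement learning (RL) is sample-efficient under robust partial coverage. For a model class $\mathcal M$, their sample size grows only with $\log|\mathcal M|$. We show that no polynomial-time algorithm has such a guarantee, unless $k$-Clique has circuits of size $O(N^c)$ with one exponent $c$ for all $k$. This holds even if the algorithm may spend time polynomial in the *number of states and the number of models*. It therefore rules out efficient reductions to maximum likelihood, posterior sampling, robust planning and exact pessimistic policy evaluation. Any polynomial-time learner whose sample size is polynomial in the horizon and the coverage coefficient must also pay a power of $|\mathcal S||\mathcal M|$.

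The lower bound covers KL, $\chi^2$ and CVaR uncertainty sets. It survives expert data, access to a simulator, and history-dependent policies. In the other direction, we give a polynomial-time algorithm for uncertainty sets that cannot greatly amplify rare trajectories. These include standard MDPs and total variation sets with a fail state. For $\chi^2$ sets of radius $H^{-\alpha}$, where $H$ is the horizon, the two results meet: efficient learning is possible exactly when $\alpha\ge1$. The lower bound also extends to offline zero-sum Markov games under unilateral coverage.

## 1 Introduction

Offline RL learns a policy from a fixed dataset. Two kinds of uncertainty make this difficult. The data may say little about the actions that a new policy takes. Also, the environment in which the policy is deployed may differ from the one that produced the data. Pessimism over a confidence set of models addresses the first problem (Uehara and Sun, 2022). Robust Markov decision processes (RMDPs) address the second (Iyengar, 2005; Nilim and El Ghaoui, 2005).

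Blanchet et al. (2023) combined the two remedies. Their algorithm $\mathrm P^2\mathrm{MPO}$ maximizes the worst value over all plausible models and all perturbations of them. It works for general model classes, and the data need only cover the optimal policy under perturbed dynamics. Its guarantee concerns samples and does not address running time. In standard offline RL, pessimistic optimization can be reduced to repeated pessimistic evaluation (Xie et al., 2021), and this reduction has guided practical methods (Cheng et al., 2022). We know of no robust counterpart for general classes. This leaves two questions.

> **Q1:** *Can any computationally efficient algorithm achieve the guarantee of double pessimism?*
>
> **Q2:** *If not, which property of the uncertainty set is responsible?*

Showing that the objective of $\mathrm P^2\mathrm{MPO}$ is hard to optimize would not answer Q1. A learner can choose another objective, use polynomially more data, or exploit the coverage assumption. Our lower bound allows all three.

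### 1.1 Our Contributions

- **A computational–statistical gap.** Under a standard hardness hypothesis for Clique, no algorithm running in time $\mathrm{poly}(|\mathcal S|,|\mathcal M|)$ learns from $\mathrm{poly}(C,H,\log|\mathcal M|)$ trajectories, where $C$ is the robust partial coverage coefficient (Theorem 3.4). Estimation, planning and pessimistic evaluation all take polynomial time on the hard instances.

- **An efficient algorithm and a sharp threshold.** The gap disappears when perturbed trajectories have polynomially bounded $\chi^2$ divergence from nominal ones (Theorem 4.1). This separates total variation (TV) sets with a fail state from KL sets. It also determines the critical exponent of the radius for $\chi^2$ sets (Corollary 4.2).

- **Extension to multi-agent RL.** The same gap holds for two-player zero-sum Markov games under unilateral coverage, even with deterministic transitions (Theorem 5.1).

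### 1.2 Related Works

**Robust RL with function approximation.** Efficient pessimistic algorithms are known for tabular and linear RMDPs (Shi and Chi, 2022; Ma et al., 2022). They use pointwise uncertainty bounds and pay for the number of states or the dimension. For general classes, Panaganti et al. (2022) use regression but need coverage of all policies. Panaganti et al. (2024) obtain single-policy coverage for a TV-regularized problem by adding online data. Ghosh et al. (2025) give statistical guarantees for online learning through global confidence sets. Table 1 places our results in this picture.

| Setting | Polynomial samples | Polynomial samples and time |
|---|---|---|
| Standard MDP, partial coverage | yes | yes (Corollary 4.2) |
| RMDP, coverage of all policies | yes | yes (Proposition 2.3) |
| TV with a fail state, partial coverage | yes | **yes** (Corollary 4.2) |
| $\chi^2$, radius $O(1/H)$, partial coverage | yes | **yes** (Theorem 4.1) |
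| KL or $\chi^2$, radius $H^{-\alpha}$ with $\alpha<1$, partial coverage | yes | **no** (Theorem 3.4) |
| Zero-sum Markov game, unilateral coverage | yes | **no** (Theorem 5.1) |

*Table 1. Samples may depend polynomially on $\log|\mathcal M|$, and time on $|\mathcal S||\mathcal M|$. Positive entries assume Condition 2.2. Negative entries assume Hypothesis 3.2.*

**Complexity of robust planning.** Planning with non-rectangular uncertainty is NP-hard (Wiesemann et al., 2013). Recent work studies the exact complexity of discounted RMDPs (Asadi et al., 2026; Suilen and Pérez, 2026; Zhong and Ye, 2026). Our RMDPs are rectangular and have a finite horizon, so backward induction solves each of them.

**Computational barriers in RL.** Dann et al. (2018) observed that common oracles run in polynomial time on tabular inputs. They used this to show that one particular algorithm is not oracle-efficient. We use the same observation against all algorithms. Kane et al. (2022) and Golowich et al. (2024) prove lower bounds for online RL with very large, succinctly described state spaces. Here the learner can read every model in full. One step of our reduction adapts the hashing argument of Marx (2013) for monotone circuit satisfiability.

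### 1.3 Notations

We write $[N]=\{1,\dots,N\}$ and $\langle q,v\rangle=\sum_yq(y)v(y)$. The Hellinger distance is defined by $\mathrm{Hel}(p,p')^2=1-\sum_y\sqrt{p(y)p'(y)}$. A *row* of a model $P$ is a distribution $P(\cdot|s,a)$.

## 2 Preliminaries on Robust Markov Decision Processes

### 2.1 Robust MDPs with a Finite Model Class

The finite state space $\mathcal S$ is divided into $H$ layers, and every transition moves to the next layer. The action set is $\mathcal A$. The rewards $R(s,a)\in[0,1]$ and the initial distribution are known. The initial distribution is not perturbed. The nominal model $P^\star$ belongs to a known finite class $\mathcal M$. We allow a *fail state* $\bot$ in each layer, which has zero reward and is absorbing under all models and perturbations.

An uncertainty rule $\Phi$ assigns to each row $p$ a closed set of distributions $\Phi(p)\ni p$. After seeing the history and the current action, nature picks the next-state distribution from $\Phi(P(\cdot|s,a))$. The robust value $J_P(\pi)$ is the infimum of the expected total reward over such strategies. The policy $\pi$ may be randomized and history-dependent.

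For Markov policies, $J_P$ is the usual $\mathcal S\times\mathcal A$-rectangular value. It is computed by the robust Bellman equation
$$Q^\pi_P(s,a)=R(s,a)+\sigma\big(P(\cdot|s,a),V^\pi_P\big),\qquad \sigma(p,v)=\min_{q\in\Phi(p)}\langle q,v\rangle,$$
where $V_P^\pi(s)=\mathbb E_{a\sim\pi(s)}Q_P^\pi(s,a)$. Some Markov policy is optimal (Iyengar, 2005).

### 2.2 Robust Offline RL and the Statistical Benchmark

The learner receives $n$ independent trajectories of a behavior policy in $P^\star$. Let $\mu_h$ be their state-action distribution at step $h$. Let $d^\pi_{P,h}$ be the corresponding distribution for a policy $\pi$ and kernel $P$. The learner's loss is $\mathrm{SubOpt}(\hat\pi)=J_{P^\star}(\pi^\star)-J_{P^\star}(\hat\pi)$.

**Assumption 2.1 (Robust partial coverage; Blanchet et al., 2023).** For some optimal Markov policy $\pi^\star$, every $h$, and every kernel $\tilde P$ with $\tilde P(\cdot|s,a)\in\Phi(P^\star(\cdot|s,a))$ for all $(s,a)$,
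$$\sum_{s\ne\bot,\,a}\frac{d^{\pi^\star}_{\tilde P,h}(s,a)^2}{\mu_h(s,a)}\le C .$$

**Condition 2.2 (Stability).** There is $L\ge1$ with the following property. If $p,p'$ are rows of two models in $\mathcal M$ at the same $(s,a)$, then $|\sigma(p,v)-\sigma(p',v)|\le L\,\mathrm{Hel}(p,p')$ for every $[0,1]$-valued $v$ with $v(\bot)=0$.

Call an instance *binary* if $|\mathcal A|=2$ and every row is either a point mass or uniform on two states. Distinct binary rows have Hellinger distance above $1/2$. Hence binary instances satisfy Condition 2.2 with $L=2$ for every rule $\Phi$.

Let $\ell_h(P)$ be the log-likelihood of the observed transitions at step $h$. For $\delta\in(0,1)$, set
$$\iota=\ln\frac{H|\mathcal M|}{\delta},\qquad \xi=\frac{8\iota}{n},\qquad \widehat{\mathcal M}=\Big\{P:\ \ell_h(P)\ge\max_{P'\in\mathcal M}\ell_h(P')-2\iota\ \text{ for all }h\Big\}.$$

**Proposition 2.3 (Statistical benchmark).** Under Condition 2.2, the following hold with probability at least $1-\delta$.

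1. Under Assumption 2.1, a Markov policy maximizing $\min_{P\in\widehat{\mathcal M}}J_P(\pi)$ has suboptimality at most $LH^2\sqrt{C\xi}$.
2. If the inequality in Assumption 2.1 holds for all Markov policies, then an optimal Markov policy of any one model in $\widehat{\mathcal M}$ satisfies the same bound.

*Proof.* Part 1 is the guarantee of Blanchet et al. (2023) in our notation. See Appendix C.1. ∎

## 3 Offline RL in RMDPs: Computational Lower Bound

### 3.1 Computational Model

All models are given as explicit tables. Let $\Sigma=|\mathcal S||\mathcal A||\mathcal M|$.

**Definition 3.1 (Efficient learner).** A *$(\kappa,\gamma)$-learner* is a randomized algorithm with the following guarantee on every binary instance.

- It receives the tables, a number $C$ for which Assumption 2.1 holds, and $n\ge(CH)^\kappa\Sigma^\gamma$ trajectories.
- It may also sample from $n$ adaptively chosen rows of $P^\star$.
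- In time $(\Sigma+n)^\kappa$, it outputs a policy $\hat\pi$ as a randomized circuit acting on histories.
- With probability at least $1/2$, $\mathrm{SubOpt}(\hat\pi)\le1/2$.

In *$k$-Clique*, the input is a graph on $[k]\times[N]$. A clique is a tuple $(v_1,\dots,v_k)\in[N]^k$ such that $(i,v_i)$ and $(j,v_j)$ are adjacent for all $i\neq j$. The task is to decide whether a clique exists.

**Hypothesis 3.2 (Hardness of Clique).** For every $c$ there is $k$ such that $k$-Clique has no Boolean circuits of size $O(N^c)$.

This is a nonuniform form of $\mathrm{W[1]}\ne\mathrm{FPT}$. It follows from the nonuniform exponential time hypothesis by the standard reduction (Chen et al., 2006).

We allow the uncertainty rule to depend on the horizon, so that its radius may shrink.

**Assumption 3.3 (Nature can bias a coin).** Point masses cannot be perturbed. If $p$ is uniform on $\{y,y'\}$, then $\Phi(p)$ consists of the distributions $q$ on $\{y,y'\}$ with $|q(y)-\tfrac12|\le\beta$. Here $\beta=\beta(H)\le1/2$, and for some constant $\zeta\in(0,1/2]$ we have $\beta\ge H^{-1/2+\zeta}$ for all large $H$.

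The assumption holds in the following cases.

- For the $\chi^2$ ball of radius $r$, we have $\beta=\min\{\sqrt r,1\}/2$. The KL ball of radius $r$ contains this ball and preserves supports. Both qualify for fixed $r>0$, and for $r=H^{-\alpha}$ with $\alpha<1$.
- The CVaR set $\{q\le(1+r)p\}$ qualifies for fixed $r>0$.
- Every $f$-divergence ball of fixed positive radius qualifies if $f$ is finite near $1$ and $f(x)/x\to\infty$.

### 3.2 Main Result

**Theorem 3.4 (Computational–statistical gap).** Suppose Hypothesis 3.2 and Assumption 3.3 hold. For every $\kappa$ there is $\gamma>0$ such that no $(\kappa,\gamma)$-learner exists. This remains true if the behavior policy is $\pi^\star$, the total reward lies in $\{0,1\}$, and the models differ at only one step.

*Proof.* See Appendix A. ∎

On the same instances, Proposition 2.3 needs only $O(CH^4\log(H|\mathcal M|))$ trajectories.

**Corollary 3.5 (No oracle-efficient algorithm).** Under the same assumptions, no algorithm with sample complexity $\mathrm{poly}(C,H,\log\Sigma,1/\varepsilon)$ runs in polynomial time given oracles for all of the following:

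- maximum likelihood, or empirical risk minimization over $\mathcal M$ with any efficiently computable loss;
- sampling from a distribution on $\mathcal M$ with efficiently computable weights;
- robust planning in a given model with given rewards;
- computing $\min_{P\in\widehat{\mathcal M}}J_P(\pi)$ and a minimizer, for a given Markov policy $\pi$.

*Proof.* On binary instances, enumeration and backward induction implement each oracle in time polynomial in $\Sigma$ and the query length. The algorithm would then be a $(\kappa,\gamma)$-learner on all large instances, for one $\kappa$ and every $\gamma>0$. The proof of Theorem 3.4 uses only large instances. ∎

**Idea of the proof.** Each initial state carries a graph with a hidden clique. Nature repeatedly asks the agent for edges of a clique and may store one answer in a register.

An agent who knows a clique gives at most $k^2$ different answers. An agent who does not can be forced to give a new answer every time, so after $U$ questions nature has had $U$ choices. With $t$ registers the contrast becomes $k^{2t}$ against $U^t$. The first quantity enters the coverage coefficient. The second lets nature steer into a trap that is too rare to appear in the data.

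The data reveal cliques for the sampled initial states. For the remaining initial states, the learner must find cliques itself.

## 4 An Efficient Algorithm for Examples of RMDPs

### 4.1 Algorithm and Analysis

The lower bound relies on nature making a very rare trajectory likely. We measure this ability by the *amplification*
$$W=w^H,\qquad w=\max\Big\{1,\ \sup_p\sup_{q\in\Phi(p)}\sum_{y\ne\bot}\frac{q(y)^2}{p(y)}\Big\},$$
where $p$ ranges over the rows of models in $\mathcal M$.

Algorithm 1 assigns zero value to pairs on which plausible models disagree, as in Kidambi et al. (2020). Using the largest disagreement would cost a factor $|\mathcal M|$. We use an average disagreement and adjust its weights multiplicatively.

> **Algorithm 1: Reweighted Known-Set Planning**
>
> 1. Compute $\widehat{\mathcal M}$ and pick any $\hat P\in\widehat{\mathcal M}$. Put $b_P(s,a)=\mathrm{Hel}(P(\cdot|s,a),\hat P(\cdot|s,a))$, with $b_P=0$ in the last layer.
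> 2. Set $\tau=\sqrt\xi$ and $T=\lceil\iota/\tau\rceil$. Let $\lambda_1$ be uniform on $\widehat{\mathcal M}$.
> 3. For $j=1,\dots,T$:
>    - Let $K_j=\{(s,a):\sum_P\lambda_j(P)\,b_P(s,a)^2\le\tau\}$.
>    - Solve $\hat Q_j(s,a)=\mathbf 1_{K_j}(s,a)\,[R(s,a)+\sigma(\hat P(\cdot|s,a),\hat V_j)]$ with $\hat V_j=\max_a\hat Q_j$. Let $\pi_j$ be greedy.
>    - Put $g_j(P)=\frac1H\sum_h\langle d^{\pi_j}_{\hat P,h},\,b_P^2\mathbf 1_{K_j}\rangle$ and $\lambda_{j+1}(P)\propto\lambda_j(P)(1+g_j(P))$.
> 4. Output $\pi_j$ for a uniformly random $j\in[T]$.

**Theorem 4.1 (Efficient learning under bounded amplification).** Suppose Assumption 2.1 and Condition 2.2 hold. Algorithm 1 uses $\mathrm{poly}(\Sigma,n,\log(1/\delta))$ arithmetic operations and evaluations of $\sigma$. With probability at least $1-\delta$,
$$\frac1T\sum_{j=1}^T\mathrm{SubOpt}(\pi_j)\le2LH^2\big(\sqrt C+\sqrt W\big)\left(\frac{8\ln(H|\mathcal M|/\delta)}{n}\right)^{1/4}.$$

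*Proof.* See Appendix C.2. ∎

### 4.2 Examples and the Radius Threshold

Call a setting *efficiently learnable* if a polynomial-time algorithm achieves expected suboptimality $\varepsilon$ from $\mathrm{poly}(C,H,\log|\mathcal M|,1/\varepsilon)$ trajectories.

**Corollary 4.2 (Sharp threshold).**

1. Standard MDPs are efficiently learnable. So are TV balls of any radius when there is a fail state. In both cases it suffices that the data cover $\pi^\star$ in the nominal model.
2. Fix $\alpha\ge0$. The $\chi^2$ ball of radius $H^{-\alpha}$ is efficiently learnable if $\alpha\ge1$. Under Hypothesis 3.2, it is not efficiently learnable if $\alpha<1$.
3. On binary instances, the KL ball has the same threshold.

*Proof.* See Appendix C.3. ∎

## 5 Multi-Agent Extensions: Offline Markov Games

Consider a two-player zero-sum Markov game with a finite model class and payoff $J(\pi,\nu)$. *Unilateral coverage* asks for a Nash equilibrium $(\pi^\star,\nu^\star)$ such that the inequality of Assumption 2.1 holds, in the nominal model, for all pairs $(\pi^\star,\nu)$ and $(\pi,\nu^\star)$ (Cui and Du, 2022; Zhong et al., 2022). Under this condition, Blanchet et al. (2023) learn an approximate equilibrium with sample size polynomial in $C$, $H$ and $\log|\mathcal M|$.

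Define a $(\kappa,\gamma)$-learner for games as in Definition 3.1, with two actions per player. It must output a pair $(\hat\pi,\hat\nu)$ whose duality gap $\sup_\pi J(\pi,\hat\nu)-\inf_\nu J(\hat\pi,\nu)$ is at most $1/2$. Deviations may depend on the history.

**Theorem 5.1 (Gap for Markov games).** Under Hypothesis 3.2, for every $\kappa$ there is $\gamma>0$ such that no $(\kappa,\gamma)$-learner exists for zero-sum Markov games with unilateral coverage. This holds for turn-based games with deterministic transitions.

*Proof.* See Appendix B. ∎

A KL ball cannot perturb a deterministic transition. The theorem therefore also applies to robust Nash equilibria with KL uncertainty of any radius.

## 6 Discussions

### 6.1 Scope of the Lower Bound

A polynomial dependence on $\Sigma$ is enough for efficient learning. A one-round variant of Algorithm 1 has suboptimality at most $3LH^2\sqrt{C|\mathcal M|}\,\xi^{1/4}$ for every rule $\Phi$ (Appendix C.2). Theorem 3.4 says that the power of $|\mathcal M|$ cannot be replaced by a polylogarithm. It does not conflict with efficient algorithms for special classes, such as low-dimensional linear models.

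Unrestricted TV balls do not satisfy Assumption 3.3. For them, nature can move mass $r$ to the least covered state of a layer. Assumption 2.1 then forces every layer after the first to have at most $C/r^2$ states other than $\bot$. This is why Corollary 4.2 treats TV with a fail state and nominal coverage.

### 6.2 Open Problems

The gap we prove is superpolynomial in $(C,H,\log|\mathcal M|)$. We do not know whether it is exponential, or whether it follows from $\mathrm{NP}\not\subseteq\mathrm{P/poly}$ alone. Algorithm 1 enumerates the model class and has rate $n^{-1/4}$. An oracle-efficient version with rate $n^{-1/2}$ would be of interest.

## Appendix A. Proof of the Main Result for RMDPs (Theorem 3.4)

### A.1 Construction of the Hard Instances

**Parameters.** We may assume that $\kappa$ is a positive integer. Put
$$z=\lceil1/\zeta\rceil,\qquad t=8\big(\kappa(8+z)+1\big).$$
Let $k\ge t$ be a power of two, to be chosen at the end, and set $\gamma=1/(8tk)$. Let $U$ be a large power of four. Asymptotic notation refers to $U\to\infty$ with $\kappa,\zeta,k$ fixed. Set
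$$N=U^k,\qquad H=U^z,\qquad D=U^{t/4},\qquad n=U^{t/8},\qquad \rho=U^{-1/2}.$$

**Fingerprints.** Let $\mathbb F$ be the field with $U^3$ elements. Identify $v\in[N]$ with a polynomial of degree less than $\log_2N$ whose coefficients are the bits of $v-1$. Let $\varphi_y(v)$ be its value at $y\in\mathbb F$. Two distinct polynomials agree at fewer than $\log_2N$ points, and $2U^2\log_2N<U^3$ for large $U$. Hence

$$\text{for every }Z\subseteq[N]\text{ with }|Z|\le2U,\text{ some }\varphi_y\text{ is injective on }Z.\tag{A.1}$$

**Traps.** Identify $[N]^2$ with the field $\mathbb K$ of $N^2$ elements. Fix $T_0\subseteq\mathbb K$ of size $\rho N^2$. For $\vartheta=(\vartheta',\vartheta'')\in\mathbb K^2$, define the trap
$$B_\vartheta=\{e\in\mathbb K:\vartheta'e+\vartheta''\in T_0\}.$$
For uniform $\vartheta$, the events $\{e\in B_\vartheta\}$ have probability $\rho$ and are pairwise independent. By Chebyshev's inequality,

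$$\Pr\big(B_\vartheta\text{ misses }U\text{ given distinct elements}\big)\le\frac1{\rho U}=U^{-1/2}.\tag{A.2}$$

**Votes.** Let $m$ be the least odd integer with $m\ge\beta^{-2}\ln U$. A *vote* consists of $m$ fair coin flips whose running count is stored in the state. A deterministic step then replaces the count by the majority bit.

In the nominal model this bit is uniform. Nature can *favor* a bit by giving it probability $\frac12+\beta$ on each flip. By Hoeffding's inequality, the favored bit loses with probability at most $e^{-2\beta^2m}\le U^{-2}$.

Under any perturbation, the likelihood ratio of one flip has conditional second moment at most $1+4\beta^2$. So the likelihood ratio of the flips in one vote has second moment at most

$$(1+4\beta^2)^m\le e^{8\beta^2}U^4\le e^2U^4.\tag{A.3}$$

**The instance.** Let $G_1,\dots,G_D$ be graphs on $[k]\times[N]$. The initial state is a uniformly random *context* $x\in[D]$. Apart from $\bot$ and a goal state $\top$, a state records the step, the context, $t$ registers, a scratch string and the vote count. Each register is empty or holds an element of $[N]^2$.

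An episode has $t$ *stages*, and each stage has $U$ *audits*. The agent *types* data into the scratch string, one bit per action. At all other steps its action has no effect. An audit in stage $\ell$ runs as follows.

1. Votes produce $y\in\mathbb F$.
2. The agent types fingerprints $(f_1,\dots,f_k)\in\mathbb F^k$.
3. Votes produce $(i,j)\in[k]^2$.
4. The agent types an answer $(u,v)\in[N]^2$. It is *valid* if $\varphi_y(u)=f_i$, $\varphi_y(v)=f_j$, and either $i=j$ or $(i,u)$ is adjacent to $(j,v)$ in $G_x$. An invalid answer leads to $\bot$.
5. One vote decides whether $(u,v)$ overwrites register $\ell$. In the first audit of a stage, it is written regardless of the vote. The scratch string is then erased.

The models $P^\theta$ are indexed by $\theta=(\theta_1,\dots,\theta_t)\in(\mathbb K^2)^t$. They differ only in the transition after the last stage. If register $\ell$ lies in $B_{\theta_\ell}$ for every $\ell$, then $P^\theta$ moves to $\bot$. Otherwise it moves to $\top$, which is absorbing and pays reward $1$ at step $H$. All other rewards are zero. We also use an auxiliary model $P^0$, which always moves to $\top$ at this point.

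**Size.** The instance is binary. There are $O(U\log U)$ votes and typed bits. They take $O(U\log^2U\cdot H^{1-2\zeta})=o(H)$ steps, because $H^{2\zeta}\ge U^2$. So the episode fits within the horizon.

Each of $H$, $D$ and $m+1$ is at most $N$. There are $O(U^3N^5)$ scratch strings and $O(N^{2t})$ register contents. Hence $|\mathcal S|\le N^{2t+10}$ for large $U$. Since $|\mathcal M|\le N^{4t}$, we get $\Sigma\le N^{8t}$. With $C=U^8$,

$$(CH)^\kappa\Sigma^\gamma\le U^{\kappa(8+z)+1}=n.\tag{A.4}$$

### A.2 Cliques Give an Optimal Policy with Good Coverage

Suppose each $G_x$ has a chosen clique $(v^x_1,\dots,v^x_k)$. The *honest policy* $\pi^\star$ types $f_i=\varphi_y(v_i^x)$ for all $i$, and answers the question $(i,j)$ with $(v^x_i,v^x_j)$. It is deterministic and Markov, and its answers are always valid.

Call $\theta$ *harmless* if, for every context $x$, some trap $B_{\theta_\ell}$ contains none of the pairs $(v_i^x,v_j^x)$.

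**Lemma A.1.** A uniform $\theta$ is harmless with probability $1-o(1)$. For harmless $\theta$:

1. $J_{P^\theta}(\pi^\star)=1$, so $\pi^\star$ is optimal.
2. Trajectories of $\pi^\star$ have the same law in $P^\theta$ and $P^0$.
3. With behavior policy $\pi^\star$, Assumption 2.1 holds in $P^\theta$ with $C=U^8$.

*Proof.* The traps are independent. A union bound shows that $\theta$ fails to be harmless with probability at most $D(k^2\rho)^t=k^{2t}U^{-t/4}$.

Nature preserves supports. Under $\pi^\star$, every filled register therefore holds a pair $(v_i^x,v_j^x)$, whatever nature does. For harmless $\theta$, the episode always reaches $\top$. This proves parts 1 and 2.

For part 3, first take a reachable state $s\ne\top$ that is outside a vote or at the start of one. Given its step and context, $s$ is determined by one index pair for each filled register and by the bits of $y$ and $(i,j)$ produced so far in the current audit.

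In the nominal model these are independent and uniform. Indeed, a register holds the answer from the last audit that wrote to it, and the write votes are independent of the questions. Thus
$$\mu_h(s)\ge\frac1{DC_0},\qquad C_0=k^{2t+2}U^3 .$$
The context is not perturbed, so any perturbed distribution $d$ has $d(s)\le1/D$. Hence $d(s)/\mu_h(s)\le C_0$, and $\sum_sd(s)^2/\mu_h(s)\le C_0$.

A state inside a vote consists of the state at the start of the vote and a count. Conditioning on the former and applying (A.3) gives $\sum d^2/\mu_h\le e^2U^4C_0$. This is at most $U^8$ for large $U$. After the last stage, both distributions are concentrated on $\top$. Actions contribute no further factor, because both distributions use the same policy. ∎

### A.3 Every Good Policy Reveals a Clique

For each $\theta$ we define a strategy for nature, called the *auditor*. Let $Z$ be the set of numbers that appeared in earlier answers of the current stage, so $|Z|\le2U$. If $Z^k$ contains a clique of $G_x$ at the start of an audit, we say that a clique is *exposed*. Otherwise the auditor favors the following outcomes.

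- In step 1, it favors the first $y$ for which $\varphi_y$ is injective on $Z$. One exists by (A.1).
- In step 3, if some $f_i$ has no preimage in $Z$, it favors $(i,i)$ for the first such $i$. Otherwise each $f_i$ has a unique preimage $z_i\in Z$. The tuple $(z_1,\dots,z_k)$ is not a clique. The auditor favors the first pair $i\ne j$ for which $(i,z_i)$ and $(j,z_j)$ are not adjacent.
- In step 5, it favors writing exactly when $(u,v)\in B_{\theta_\ell}$.

After an exposure or a lost vote, the auditor always favors the bit $0$.

**Lemma A.2.** Fix the graphs, a context and any policy. Draw $\theta$ uniformly, and play the policy against the auditor in $P^\theta$. Then
$$\Pr(\text{reward }1)\le\Pr(\text{a clique is exposed})+o(1),$$
where the $o(1)$ term does not depend on the graphs, the context or the policy.

*Proof.* Draw in advance the policy's random bits. For each coin flip, also draw in advance whether it agrees with the favored bit. These draws are independent of $\theta$. All votes are won with probability $1-O(U^{-1}\log U)$. Condition on draws for which this happens. The play is now a function of $\theta$.

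Consider an audit before any exposure. We claim that a valid answer contains a number outside $Z$. If $f_i$ has no preimage in $Z$, then $u\notin Z$. In the other case, $u,v\in Z$ would force $u=z_i$ and $v=z_j$, and these vertices are not adjacent. This proves the claim. So a stage that ends without an exposure or an invalid answer contains $U$ distinct answers.

Let $E_\ell$ be the event that stage $\ell$ ends with no exposure and no invalid answer so far, and with register $\ell$ outside $B_{\theta_\ell}$. Condition on $\theta_1,\dots,\theta_{\ell-1}$. Consider the hypothetical run of stage $\ell$ in which the auditor never favors writing. This run does not depend on $\theta_\ell,\dots,\theta_t$.

In the real run, once an answer lies in $B_{\theta_\ell}$, the register stays in $B_{\theta_\ell}$. So on $E_\ell$ no answer lies in the trap, and the real and hypothetical runs coincide. The hypothetical run then has $U$ distinct answers, all missed by $B_{\theta_\ell}$. By (A.2), $\Pr(E_\ell)\le U^{-1/2}$.

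Reward $1$ without an exposure implies some $E_\ell$. This has probability at most $tU^{-1/2}$. ∎

### A.4 From a Learner to Circuits for Clique

**Lemma A.3.** Suppose a $(\kappa,\gamma)$-learner exists. There is a constant $c$, depending only on $\kappa$ and $\zeta$, with the following property for large $U$. For every nonempty set $\mathcal G$ of graphs that contain a clique, some circuit of size $O(N^c)$ accepts at least one fifth of $\mathcal G$ and accepts no clique-free graph.

*Proof.* Choose one clique in each graph of $\mathcal G$. Consider the following experiment.

1. Draw $G_1,\dots,G_D$ independently and uniformly from $\mathcal G$.
2. Generate $n$ trajectories of the honest policy in $P^0$.
3. Run the learner on the class $\{P^\theta\}$ with $C=U^8$, answering its queries from $P^0$. Let $\hat\pi$ be its output.
4. Draw $\theta$ and $X\in[D]$ uniformly. Play $\hat\pi$ against the auditor in $P^\theta$, starting from context $X$.

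We stop the learner at its time and query bounds, and replace a malformed output by a fixed policy.

*The output has good value on average.* Fix the graphs. For harmless $\theta$, Lemma A.1 and (A.4) show that the learner's guarantee applies with $P^\star=P^\theta$. In that environment its output has expected robust value at least $1/4$.

Couple that run with the run in step 3. They have the same data. They agree unless a query is made at a final state with all registers in their traps. The queries in step 3 are independent of $\theta$, so this has probability at most $n\rho^t=o(1)$. Therefore
$$\mathbb E\,J_{P^\theta}(\hat\pi)\ge\tfrac14-o(1).$$

*A clique is exposed in an unseen context.* The auditor is an admissible strategy for nature. So step 4 gives reward $1$ with probability at least $\frac14-o(1)$. Since $\hat\pi$ is independent of $(\theta,X)$, Lemma A.2 shows that a clique of $G_X$ is exposed with probability at least $\frac14-o(1)$.

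The context $X$ occurs in the data with probability at most $n/D=o(1)$. For large $U$, it follows that
$$\Pr\big(X\text{ is absent from the data and a clique of }G_X\text{ is exposed}\big)\ge\tfrac15 .$$

*Fixing the randomness.* The graph $G_X$ is uniform on $\mathcal G$. It is independent of $X$, the other graphs, the contexts in the data, $\theta$, and all random bits. For the biased flips, the random bits record agreement with the favored outcome.

By averaging, we can fix everything except $G_X$ so that $X$ is absent from the data and a clique is exposed for at least one fifth of the choices $G_X\in\mathcal G$. Since $X$ is absent, the data do not depend on $G_X$ or on its clique.

*The circuit.* Hardwire these choices and the data. On input $G$, the circuit sets $G_X=G$, builds the tables, runs the learner and simulates step 4. It accepts if a clique is exposed. It never accepts a clique-free graph.

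The tables have at most $\Sigma^2$ entries, and each depends on at most one edge of $G$. The learner and its output policy can be simulated by a circuit of size $(\Sigma+n)^{O(\kappa)}$. In each audit, the auditor tries $U^3$ values of $y$ and at most $(2U)^k=2^kN$ tuples. Since $\Sigma\le N^{8t}$, the total size is $O(N^c)$ with $c=O(\kappa t)$. This exponent does not depend on $k$. ∎

*Proof of Theorem 3.4.* Let $c$ be as in Lemma A.3. By Hypothesis 3.2, choose $k$ such that $k$-Clique has no circuits of size $O(N^{c+2})$. Adding parts that are adjacent to everything shows that the same holds for every larger $k$. So we may take $k\ge t$ to be a power of two. This fixes $\gamma=1/(8tk)$.

Suppose a $(\kappa,\gamma)$-learner exists. Apply Lemma A.3 to the set of all graphs with a clique. Remove the accepted graphs and repeat. There are at most $2^{k^2N^2}$ graphs, so none remain after $O(N^2)$ repetitions. The disjunction of the resulting circuits decides $k$-Clique and has size $O(N^{c+2})$.

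Values of $N$ not of the form $U^k$ are handled by adding isolated vertices, which increases $N$ by a factor of at most $4^k$. This contradicts the choice of $k$. ∎

## Appendix B. Proof of the Main Result for Markov Games (Theorem 5.1)

Use the construction of Appendix A with $z=2$ and two changes.

- Each vote becomes one binary move of the minimizing player.
- At the initial state, the minimizing player may *resign*, which leads directly to $\top$.

The game is turn-based and has deterministic transitions. The size bounds and (A.4) still hold.

Let $\theta$ be harmless. The honest policy $\pi^\star$ earns $1$ against every opponent. Let $\nu^\star$ always resign, so that every policy earns $1$ against it. Then $(\pi^\star,\nu^\star)$ is a Nash equilibrium.

In the behavior policy, the minimizing player acts uniformly. The maximizing player is honest when typing and acts uniformly otherwise.

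Consider a pair $(\pi^\star,\nu)$. As in Lemma A.1, each reachable state other than $\top$ has behavior probability at least $1/(2DC_0)$. Each joint action that the pair uses has conditional behavior probability at least $1/4$. The state $\top$ has behavior probability at least $1/2$ from the second step on. A pair $(\pi,\nu^\star)$ visits only the initial states and $\top$. All relevant density ratios are therefore at most $8C_0\le U^8$, so unilateral coverage holds with $C=U^8$.

For every $\hat\nu$ we have $\sup_\pi J(\pi,\hat\nu)=1$. A duality gap of at most $1/2$ thus means that $\hat\pi$ earns at least $1/2$ against every opponent. Lemmas A.2 and A.3 now apply with the auditor as an opponent who never resigns and never loses a vote. The conclusion follows as in Appendix A.4. ∎

## Appendix C. Proofs of the Upper Bounds

### C.1 Proof of Proposition 2.3

**Likelihood bound.** We use the standard argument of Zhang (2006). For $P\in\mathcal M$, let $\eta_h(P)=\mathbb E_{\mu_h}\mathrm{Hel}^2(P(\cdot|s,a),P^\star(\cdot|s,a))$. Then
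$$\mathbb E\exp\big(\tfrac12(\ell_h(P)-\ell_h(P^\star))\big)=(1-\eta_h(P))^n .$$
By Markov's inequality and a union bound, with probability at least $1-\delta$,
$$\tfrac12(\ell_h(P)-\ell_h(P^\star))\le\iota-n\,\eta_h(P)\qquad\text{for all }P\text{ and }h.$$
On this event $P^\star\in\widehat{\mathcal M}$. Also, every $P\in\widehat{\mathcal M}$ satisfies

$$\eta_h(P)\le\xi/4,\qquad \mathbb E_{\mu_h}b_P^2\le\xi .\tag{C.1}$$

The second bound follows from the first and the triangle inequality. We work on this event from now on.

**One-step comparison.** Let $p,p'$ be corresponding rows of two models. Let $v,v'$ be $[0,H]$-valued and vanish at $\bot$. For either choice of $p^\circ\in\{p,p'\}$, there is $q\in\Phi(p^\circ)$ with

$$\sigma(p,v)-\sigma(p',v')\le LH\,\mathrm{Hel}(p,p')+\langle q,v-v'\rangle.\tag{C.2}$$

To see this, use Condition 2.2 to replace the other row by $p^\circ$. Then take $q$ attaining $\sigma(p^\circ,v')$.

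**Conclusion.** Let $\pi$ be a Markov policy satisfying the coverage inequality, and let $P\in\widehat{\mathcal M}$. Apply (C.2) layer by layer, always choosing $p^\circ$ to be the row of $P^\star$. The chosen rows $q$ form an admissible kernel $\tilde P$. Cauchy–Schwarz and (C.1) give, for both signs,
$$\pm\big(J_{P^\star}(\pi)-J_P(\pi)\big)\le\tfrac12LH^2\sqrt{C\xi}.$$

For part 1, note that $J_{P^\star}(\hat\pi)\ge\min_PJ_P(\hat\pi)\ge\min_PJ_P(\pi^\star)$, and apply this bound to $\pi^\star$. For part 2, apply it to both $\pi^\star$ and $\hat\pi$. ∎

### C.2 Proof of Theorem 4.1

The bound is trivial if $\xi>1$, so assume $\xi\le1$. Let $\hat J_j$ be the mean of $\hat V_j$ under the initial distribution. We split the suboptimality as
$$\mathrm{SubOpt}(\pi_j)=\underbrace{J_{P^\star}(\pi^\star)-\hat J_j}_{\text{Term (i)}}+\underbrace{\hat J_j-J_{P^\star}(\pi_j)}_{\text{Term (ii)}} .$$
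All value functions, as well as $b_P$ and $\mathbf 1_{K_j^c}$, vanish at $\bot$.

**Term (i).** Outside $K_j$, we have $Q^{\pi^\star}_{P^\star}-\hat Q_j\le H$. Inside $K_j$, apply (C.2) with $q\in\Phi(P^\star(\cdot|s,a))$. Unrolling the resulting bound on $(V^{\pi^\star}_{P^\star}-\hat V_j)_+$ gives an admissible kernel $\tilde P$ with
$$\text{Term (i)}\le\sum_h\big\langle d^{\pi^\star}_{\tilde P,h},\ H\mathbf 1_{K_j^c}+LH\,b_{P^\star}\big\rangle .$$
By (C.1) and Markov's inequality, $\mu_h(K_j^c)\le\xi/\tau$. Assumption 2.1 and Cauchy–Schwarz then give

$$\text{Term (i)}\le H^2\sqrt{C\xi/\tau}+LH^2\sqrt{C\xi}.\tag{C.3}$$

**Term (ii).** If $(s,\pi_j(s))\notin K_j$, then $\hat V_j(s)=0\le V^{\pi_j}_{P^\star}(s)$. Otherwise apply (C.2), this time with $q\in\Phi(\hat P(\cdot|s,a))$. Unrolling gives a perturbation $P'$ of $\hat P$ with

$$\text{Term (ii)}\le LH\sum_h\big\langle d^{\pi_j}_{P',h},\ b_{P^\star}\mathbf 1_{K_j}\big\rangle .\tag{C.4}$$

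On trajectories that avoid $\bot$, the likelihood ratio of $P'$ to $\hat P$ has second moment at most $W$. Applying Cauchy–Schwarz first over trajectories and then over $h$ yields

$$\text{Term (ii)}\le LH^2\sqrt{Wg_j(P^\star)}.\tag{C.5}$$

**Averaging over rounds.** We have $g_j\in[0,1]$. The definition of $K_j$ gives $\sum_P\lambda_j(P)g_j(P)\le\tau$. So the total unnormalized weight grows by a factor of at most $1+\tau$ per round, and
$$\frac1{|\mathcal M|}\prod_{j=1}^T\big(1+g_j(P^\star)\big)\le(1+\tau)^T .$$
Since $\ln(1+g)\ge g\ln2$ on $[0,1]$, we obtain
$$\frac1T\sum_jg_j(P^\star)\le\frac{\iota/T+\tau}{\ln2}\le3\tau .$$
Combine this with (C.3), (C.5) and Jensen's inequality. Substituting $\tau=\sqrt\xi$ gives the stated bound.

There are $T\le\sqrt{n\iota}+1$ rounds. Each performs one backward induction, one forward computation of occupancies, and sums over the model class. This gives the operation count. ∎

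**The variant in Section 6.1.** Use a single round with $K=\{(s,a):\max_{P\in\widehat{\mathcal M}}b_P(s,a)^2\le\tau\}$. Then $\mu_h(K^c)\le|\mathcal M|\xi/\tau$, and the right side of (C.4) is at most $LH^2\sqrt\tau$. The suboptimality is therefore at most $3LH^2\sqrt{C|\mathcal M|}\,\xi^{1/4}$.

### C.3 Proof of Corollary 4.2

We apply Theorem 4.1 with $\delta=\varepsilon/(2H)$. We use the inequality $\mathrm{TV}(p,p')\le\|\sqrt p-\sqrt{p'}\|_2=\sqrt2\,\mathrm{Hel}(p,p')$. Below, $v$ takes values in $[0,1]$.

**Standard MDPs.** Here $\Phi(p)=\{p\}$, so $W=1$ and $L=\sqrt2$.

**TV with a fail state.** If $v(\bot)=0$, an optimal perturbation moves up to $r$ units of mass from the highest-valued states to $\bot$. So the values of Markov policies do not change if we restrict the TV ball to those $q$ with $q(y)\le p(y)$ for all $y\ne\bot$.

For this rule $W=1$. Perturbed occupancies are dominated by nominal ones away from $\bot$, so nominal coverage implies Assumption 2.1. Finally,
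$$\sigma(p,v)=\int_0^1\big(p(v>x)-r\big)_+\,dx,$$
which gives $L=\sqrt2$.

**$\chi^2$ balls.** Here $W\le(1+r)^H$, which is at most $e$ when $r\le1/H$. The dual formula of Iyengar (2005), in the form given by Shi et al. (2023), is
$$\sigma(p,v)=\max_{x\in[0,1]}\Big\{\mathbb E_p[v\wedge x]-\sqrt{r\,\mathrm{Var}_p(v\wedge x)}\Big\}.$$
The standard deviation equals $\min_{c\in[0,1]}\|\sqrt p\,(v\wedge x-c)\|_2$. It therefore changes by at most $\|\sqrt p-\sqrt{p'}\|_2$ when $p$ is replaced by $p'$. So $L=\sqrt2(1+\sqrt r)$ is valid, and Theorem 4.1 covers $\alpha\ge1$.

For $\alpha<1$, we have $\beta=H^{-\alpha/2}/2$. Assumption 3.3 then holds with any $0<\zeta<(1-\alpha)/2$, and Theorem 3.4 applies.

**KL balls on binary instances.** Here $L=2$. Pinsker's inequality gives $\beta^2\le r/2$, so $W\le(1+2r)^H\le e^2$ when $\alpha\ge1$. For $\alpha<1$, the KL ball contains the $\chi^2$ ball of the same radius, so Theorem 3.4 applies. ∎
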